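# Asynchronous Hypothesis Testing with Weak Signals: The Cost of an Adaptive Scheduler on Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A group of $n$ agents, linked by a directed asynchronous network and subject to crashes, must find out which of $m$ hypotheses generates their private signals. We study how many signals they need when delays and crashes are chosen by a scheduler that sees every signal drawn so far. Let $\kappa$ be the largest number of source components of a reduced graph, and let $C_1>0$ be the least Kullback–Leibler divergence that a source component collects per iteration. Call the signals weak if their log-likelihood ratios are at most of order $1/\max\{n^3,\,n\log(1/C_1)\}$.

For weak signals, one rule learns with error probability $\delta$ in $O((\kappa+\log(m/\delta))/C_1)$ iterations on every network. For two hypotheses and each $\kappa$, there are networks on which no iterative algorithm improves this order. For two hypotheses and $\kappa=1$, the optimal expected number of iterations equals Wald's bound for the least informative source component, up to a factor that tends to one as the signals weaken. With relaying, the analogous statement holds among all asynchronous algorithms, on every network that admits approximate consensus.

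## 1 Introduction

In non-Bayesian learning, agents combine private signals with messages from their neighbors in order to identify an unknown state [7]. Much is known for synchronous and reliable networks. There are finite-time bounds for geometric averaging [12] and network-independent rates for a minimum rule [11]. There are also distributed sequential tests that approach the centralized test of Wald [20] as the error probability vanishes [9].

Su and Vaidya [14] added crashes and unbounded message delays. They assumed that every reduced graph has a unique source component (their Condition 1) and that this component can identify the state. They proved that geometric averaging then learns almost surely. Their guaranteed rate is $\xi^{n\chi}C_1$, where $\xi$ is a lower bound on the averaging weights and $\chi$ is the number of reduced graphs. Their proof treats the update matrices as independent of the signals, so it concerns schedules that are fixed in advance. Work on Byzantine faults in synchronous networks has established almost sure learning and asymptotic rates [10, 11, 15, 19]. To our knowledge, the number of signals that an arbitrary asynchronous network needs has not been determined.

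The usual scheduler of distributed computing is adaptive. It cannot forge a signal, but it can look at the signals before choosing which ones an agent hears. What an agent hears is then a biased sample. For example, on the complete network with $n/3$ possible crashes, flooding all signals and applying Bayes' rule can be slower than a fusion center by a factor of order $n$ (Appendix B).

We show that this loss is avoidable, and that what remains depends on $\kappa$ and not on the size of the network. Write $C_0$ for the largest absolute log-likelihood ratio of one signal. For $\delta\le1/3$, put
$$w(\delta)=(1-2\delta)\log\frac{1-\delta}{\delta}.$$

- **Every network.** For weak signals, $O((\kappa+\log(m/\delta))/C_1)$ iterations suffice (Corollary 1). For signals of any strength, false beliefs decay almost surely at rate at least $C_1$ (Theorem 2). Neither statement needs Condition 1.
- **The exact constant.** For $m=2$, under Condition 1 and for $C_0\le 1/(10n^3)$, the optimal expected number of iterations is $(1+O(n^3C_0))\,w(\delta)/C_1$, uniformly in $\delta$ (Theorem 3 and Proposition 2). A fusion center that reliably observes the weakest source component needs at least $w(\delta)/C_1$.
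- **The term $\kappa$ is necessary.** For each $\kappa$, there are networks on which, for $m=2$ and identically distributed weak signals, every iterative algorithm needs $\Omega((\kappa+\log(1/\delta))/C_1)$ iterations (Theorem 4).
- **Arbitrary algorithms.** The exact constant carries over to unrestricted asynchronous algorithms, with the appropriate source components, on every network where approximate consensus is solvable (Theorem 5).

Our rule discards data. An agent contributes a block of signals only if it knows, before drawing them, that its earlier contributions are stored by a set of agents that can run on its own. We show that, apart from a bounded number of phases, this leaves the signals of an entire source component in use. To hide stored data from an observer, the scheduler must cut the observer off from the set that stores it. At most $\kappa$ disjoint sets can be given up in this way. A maximal inequality (Theorem 1) turns this count into a bound on the bias.

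Several ingredients have precedents. Limiting the number of random values that a scheduler can hide is the principle behind shared coins [2]. Storing values at intersecting sets comes from register emulation [3]. Our acknowledgement test combines the stable sets of [4] with the termination counter of [16]. The chaining argument adapts the fractional covers of Alon et al. [1], in a PAC-Bayesian form [5].

Section 2 gives the model and the rule. Section 3 describes which signals an agent's belief contains, and Section 4 bounds their sum. Section 5 proves the upper bounds, Section 6 the lower bounds, and Section 7 treats arbitrary algorithms.

## 2 Problem Formulation

*Network Model:* The agents $\mathcal V=\{1,\dots,n\}$ communicate over a directed graph $G$, in which $\mathcal I_i$ is the set of in-neighbors of $i$. At most $f<n$ agents crash.

In iteration $t\ge1$ of an *iterative algorithm*, agent $i$ sends a message with tag $t$ on its outgoing links. It waits for tag-$t$ messages from $\max\{|\mathcal I_i|-f,0\}$ in-neighbors, observes one signal, and updates its state. Other messages with tag $t$ are ignored. This is the communication pattern of [14], with arbitrary messages, arbitrary computation and private coins. Let $H_i[t]$ consist of $i$ and the agents whose messages it uses in iteration $t$.

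A *scheduler* chooses the order of steps and deliveries, and the crashes. It may be randomized, and it knows the true hypothesis and the whole past, including all signals drawn. Non-faulty agents must keep taking steps, and messages between them must eventually arrive. Thus every non-faulty agent completes every iteration.

**Definition 1.** A nonempty set $Q\subseteq\mathcal V$ is a *quorum* if $|\mathcal I_i\setminus Q|\le f$ for all $i\in Q$. The largest number of pairwise disjoint quorums is denoted by $\kappa$.

A reduced graph is obtained by deleting at most $f$ incoming links at each agent. (In [14] some sinks may also be deleted, which creates no new source component.) A source component is a strongly connected component with no entering link.

Every source component of a reduced graph is a quorum. Conversely, if we delete the links entering some disjoint quorums, we get a reduced graph with a source component inside each of them. Hence $\kappa$ is the largest number of source components of a reduced graph, and the condition of [14] takes the following form.

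**Condition 1:** $\kappa=1$, that is, any two quorums intersect.

*Observation Model:* The true hypothesis $\theta^*$ lies in a set $\Theta$ of size $m\ge2$. The signal $s_t^i$ is drawn from $\ell_i(\cdot|\theta^*)$, independently of the past. Signal spaces are finite and all likelihoods are positive. Let $D_j(\theta^*,\theta)$ be the Kullback–Leibler divergence $D(\ell_j(\cdot|\theta^*)\,\|\,\ell_j(\cdot|\theta))$, and set
$$C_0=\max_{j,s,\theta,\theta'}\log\frac{\ell_j(s|\theta)}{\ell_j(s|\theta')},\qquad C_1(\theta^*,\theta)=\min_{Q\text{ a quorum}}\sum_{j\in Q}D_j(\theta^*,\theta).$$
Let $C_1$ be the minimum of $C_1(\theta^*,\theta)$ over distinct pairs. As in [14], we assume $C_1>0$. The signals are *weak* if
$$C_0\cdot\max\{10n^3,\ n\log(1/C_1)\}\le1. \tag{1}$$
On a fixed network, (1) holds for small $\varepsilon$ whenever $C_0=O(\varepsilon)$ and $C_1=\Theta(\varepsilon^2)$. This is the usual scaling for hypotheses at distance $\varepsilon$.

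For $y=\log(\ell_j(s|\theta)/\ell_j(s|\theta^*))$ we have $D_j(\theta^*,\theta)=\mathbb E[e^y-1-y]$. The inequality $y^2\le(2+|y|)(e^y-1-y)$ holds for all real $y$, and $e^y-1-y\le y^2$ holds for $|y|\le1$. Therefore
$$\mathbb E y^2\le(2+C_0)D_j(\theta^*,\theta),\qquad\text{and}\qquad C_1(\theta^*,\theta)\le nC_0^2\ \text{ if }C_0\le1. \tag{2}$$

In a *test*, each agent makes one irrevocable decision and then keeps running. A test is *$\delta$-correct* if, for every hypothesis and scheduler, all non-faulty agents decide almost surely and the probability that any agent decides wrongly is at most $\delta$. Its duration $\tau$ is the largest number of iterations that an agent completes up to its decision or crash. Throughout, $0<\delta\le1/3$, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

*Belief Update Rule:* Put $L=2n^2$. Phase $p\ge1$ consists of iterations $(p-1)L+1,\dots,pL$. Agent $j$ holds a set $\mathcal K\subseteq\mathcal V$ and a counter $c$, which it resets to $\{j\}$ and $0$ before each phase. It also holds a table with one entry $(q_a,\Lambda_a)\in\mathbb Z\times\mathbb R^\Theta$ for each agent $a$, initially zero. Iteration $t$ has four steps.

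1. Send $\mathcal K$, $c$ and the table. Receive messages and observe $s_t^j$.
2. If every received set equals $\mathcal K$, set $c$ to one plus the minimum of $c$ and the received counters. Otherwise set $c=0$ and add the received sets to $\mathcal K$. If $c\ge n$, agent $j$ is *certified* in the current phase.
3. For each $a$, keep the entry with the largest $q_a$ among the own and received tables. If $t=pL$, set $q_j=p$. If, in addition, $j$ was certified in phase $p-1$, add $\sum_{r=(p-1)L+1}^{pL}\log\ell_j(s_r^j|\theta)$ to $\Lambda_j(\theta)$ for each $\theta$.
4. Set the belief $\mu_t^j(\theta)$ proportional to $\exp\sum_a\Lambda_a(\theta)$.

Nobody is certified in phase $0$. An agent needs its identifier, its in-degree, $n$, $f$ and its own likelihoods. It does not need $G$, $\kappa$ or $C_1$. A message contains $O(nm)$ numbers.

## 3 Block Representation

The statements of this section hold in every execution. Let the *event* $(i,t)$ be the completion of iteration $t$ by agent $i$. The initial events $(i,0)$ occur before all others. Let $\preceq$ be the reflexive and transitive closure of the relations $(a,t-1)\preceq(i,t)$ for $a\in H_i[t]$. The order in which events occur extends $\preceq$.

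**Lemma 1.** For each event $(i,t)$ with $t\ge n$, there is a quorum $Q$ such that $(a,t-n)\preceq(i,t)$ for all $a\in Q$.

*Proof.* Put $P_r=\{a:(a,r)\preceq(i,t)\}$. The $n+1$ sets $P_t\subseteq\dots\subseteq P_{t-n}$ are nonempty, so $P_r=P_{r-1}$ for some $r>t-n$. Every $a\in P_r$ has $H_a[r]\subseteq P_{r-1}=P_r$. Hence $P_r$ is a quorum, and it lies in $P_{t-n}$. $\square$

The next lemma says that a certificate is an acknowledgement by a quorum, and that the scheduler cannot prevent certificates. It is proved in Appendix A.

**Lemma 2.**

(a) Suppose $j$ completes phase $p$ and is certified in it. Then there are a quorum $Q$ and an integer $u\in[(p-1)L,pL]$ such that $(j,(p-1)L)\preceq(a,u)\preceq(j,pL)$ for all $a\in Q$.

(b) Suppose all agents of a nonempty set $W$ complete phase $p$ and use only messages from $W$ during it. Then $W$ contains a quorum whose members are all certified in phase $p$.

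If $j$ completes phase $p-1$ and is certified in it, we call $x=\langle j,p\rangle$ a *block* of phase $p$. Its signals are those of $j$ in phase $p$. Its *anchor* and its *start* are the events
$$\alpha(x)=(j,(p-2)L),\qquad \sigma(x)=(j,(p-1)L).$$
Choose $Q_x$ and $u_x\in[(p-2)L,(p-1)L]$ as in Lemma 2(a), by a fixed rule applied to the past of $\sigma(x)$. Passing through a common member of two quorums gives
$$Q_x\cap Q_y\ne\emptyset\ \text{ and }\ u_x\le u_y\quad\Longrightarrow\quad\alpha(x)\preceq\sigma(y). \tag{3}$$

Number the blocks $1,2,\dots$ in the order in which they start. The time intervals from anchor to start of one agent's blocks do not overlap. Hence, for every block $x$,
$$|\{y>x:\ \alpha(y)\preceq\sigma(x)\}|\le n. \tag{4}$$

For an event $e$, define its *view* $\mathcal B(e)$ and a slightly larger set of blocks:
$$\mathcal B(e)=\{\langle j,p\rangle:(j,pL)\preceq e\},\qquad \mathcal B^+(e)=\{x:\alpha(x)\preceq e\}.$$
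By induction, the entry $q_j$ in the table at $e$ is the largest $q$ with $(j,qL)\preceq e$, or zero if there is none. So $\mathcal B(e)$ consists of the blocks $\langle j,p\rangle$ with $p\le q_j$, and the belief at $e$ is proportional to the likelihood of their signals.

**Proposition 1.** Let $e=(i,t)$ be an event.

(a) $\mathcal B(e)\subseteq\mathcal B^+(e)$ and $|\mathcal B^+(e)\setminus\mathcal B(e)|\le2n$.

(b) If $x\notin\mathcal B^+(e)$, then at most $n$ blocks $y\in\mathcal B(e)$ satisfy $y>x$ and $Q_y\cap Q_x\ne\emptyset$.

(c) For at least $\lfloor t/L\rfloor-2n+1$ phases $p$, the set $\{j:\langle j,p\rangle\in\mathcal B(e)\}$ contains a quorum.

*Proof.* (a) A block $\langle j,p\rangle$ in the difference has $p\in\{q_j+1,q_j+2\}$.

(b) Take such a $y$. If $u_x\le u_y$, then (3) gives $\alpha(x)\preceq\sigma(y)\preceq e$, a contradiction. So $u_y<u_x$, and (3) gives $\alpha(y)\preceq\sigma(x)$. Now apply (4).

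(c) Let $P=\lfloor t/L\rfloor$ and $W_p=\{j:(j,pL)\preceq e\}$. The chain $W_0\supseteq\dots\supseteq W_P\ni i$ has at most $n-1$ strict inclusions. So $W_{p-2}=W_p$ for at least $P-1-2(n-1)$ values $p\in[2,P]$.

Fix such a $p$. An agent whose message is used by a member of $W_p$ in phase $p-1$ belongs to $W_{p-2}=W_p$. By Lemma 2(b), $W_p$ contains a quorum of agents certified in phase $p-1$. Their phase-$p$ blocks lie in $\mathcal B(e)$. $\square$

Applying (c) to a non-faulty agent shows that every execution has infinitely many blocks.

## 4 Concentration over Views

Fix a scheduler and $\theta\ne\theta^*$. We may draw all $L$ signals of a block right after its start and hand them to the agent one at a time. This leaves the law of the execution unchanged, and it defines the signals even if the agent crashes.

Let $\mathcal F_k$ be generated by the execution up to the start of block $k+1$, together with the signals of blocks $1,\dots,k$. The agent, the phase and the quorum of block $k$ are $\mathcal F_{k-1}$-measurable. Given $\mathcal F_{k-1}$, its signals are independent draws from that agent's true distribution.

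For block $k=\langle j,p\rangle$, define
$$Y_k=\sum_{r=(p-1)L+1}^{pL}\log\frac{\ell_j(s^j_r|\theta^*)}{\ell_j(s^j_r|\theta)},\qquad d_k=LD_j(\theta^*,\theta),\qquad X_k=d_k-Y_k,$$
and let $v_k=\operatorname{Var}(Y_k\mid\mathcal F_{k-1})$. For a finite set $E$ of blocks, write $X(E)=\sum_{k\in E}X_k$, and likewise $Y(E)$, $d(E)$ and $v(E)$.

Given $\mathcal F_{k-1}$, the variable $X_k$ is a sum of independent centered terms bounded by $2C_0$. Using (2) and $e^z\le1+z+z^2$ for $|z|\le1$, we get
$$v_k\le\min\{LC_0^2,\ (2+C_0)d_k\},\qquad \mathbb E[e^{\lambda X_k}\mid\mathcal F_{k-1}]\le e^{\lambda^2v_k}\quad\text{for }|\lambda|\le\tfrac1{2C_0}. \tag{5}$$

The scheduler selects a view after seeing the signals, so (5) does not directly control $X(\mathcal B(e))$. The following theorem does. Put
$$\beta_t=C_0\big(21\kappa n^3+8n\log(t+2)\big).$$

**Theorem 1.** Let $0<\lambda\le1/(2C_0)$. With probability at least $1-\delta$, every event $e=(i,t)$ satisfies
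$$X(\mathcal B(e))\le4\lambda\,v(\mathcal B(e))+\frac{19\kappa+2\log(1/\delta)}{\lambda}+\beta_t.$$

*Proof.* We approximate a view by random sets at finer and finer scales. We then compare these with random sets that are chosen without looking ahead. Put $\lambda_l=2^l\lambda$, and let $J\ge0$ be the largest integer with $\lambda_J\le1/(2C_0)$.

*Step 1: a scanning procedure.* Given rates $h_k\ge0$, scan the blocks in order. Block $k$ is *covered* if $Q_k$ meets the quorum of an earlier *cut*. An uncovered block becomes a cut with probability $1-e^{-h_kv_k}$, and otherwise it is *kept*. The quorums of the cuts are pairwise disjoint, so there are at most $\kappa$ cuts.

*Step 2: the prior.* Using independent auxiliary randomness at each level, define sets $E_{-1},\dots,E_J$ as follows.

- $E_{-1}=\emptyset$.
- For $0\le l<J$, $E_l$ is the set kept by a scan with the constant rate $\lambda^2$.
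- For $l=J$, draw $q\in\mathbb Z_{\ge0}^{\mathcal V}$ with probability $\prod_j\frac1{(q_j+1)(q_j+2)}$, and let $E_J=\{\langle j,p\rangle:p\le q_j\}$.

Restrict these sets to the first $N$ blocks and put
$$g_l=\lambda_l\big(X(E_l)-X(E_{l-1})\big)-\lambda_l^2\,v(E_l\triangle E_{l-1}).$$
For fixed auxiliary randomness, the membership of block $k$ in each set is $\mathcal F_{k-1}$-measurable. By (5), $e^{g_l}$ is a nonnegative supermartingale in $N$ that starts at $1$. The same holds for its average $U_l(N)$ over the auxiliary randomness. By Ville's inequality, with probability at least $1-\delta$,
$$U_l(N)\le2^{l+1}/\delta\qquad\text{for all }N\text{ and all }0\le l\le J. \tag{6}$$

*Step 3: the posterior.* Fix an execution satisfying (6) and an event $e=(i,t)$. Write $\mathcal B,\mathcal B^+$ for $\mathcal B(e),\mathcal B^+(e)$, and choose $N$ with $\mathcal B^+\subseteq[1,N]$. Define a second law $\nu$, again with independent levels. At level $l<J$, scan the first $N$ blocks with rate $0$ on $\mathcal B^+$ and rate $\lambda_l^2$ elsewhere. At level $J$, take $q$ from the table at $e$, so that $E_J=\mathcal B$.

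With $V_0=3\kappa nLC_0^2$, we claim that
$$\mathbb E_\nu\,v(E_l\triangle\mathcal B)\le\kappa/\lambda_l^2+V_0\qquad(0\le l\le J). \tag{7}$$
This is clear for $l=J$, so let $l<J$. An uncovered block $k\notin\mathcal B^+$ is kept with probability $e^{-z}$ and cut with probability $1-e^{-z}\ge ze^{-z}$, where $z=\lambda_l^2v_k$. Summing over $k$ shows that $\lambda_l^2\,\mathbb E_\nu v(E_l\setminus\mathcal B^+)$ is at most the expected number of cuts, which is at most $\kappa$.

Next, a block of $\mathcal B\setminus E_l$ must be covered by a cut, and all cuts lie outside $\mathcal B^+$. Proposition 1(b) gives $|\mathcal B\setminus E_l|\le\kappa n$. Finally, $|\mathcal B^+\setminus\mathcal B|\le2n$. Each of these at most $3\kappa n$ blocks has $v_k\le LC_0^2$, which proves (7).

Let $\Gamma_l$ be the divergence of $\nu$ from the prior at level $l$, with $\Gamma_{-1}=0$. The outcome at level $l<J$ is the set of cuts among the first $N$ blocks, and at level $J$ it is $q$.

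For $l<J$, consider the logarithm of the ratio of the two probabilities of an outcome. A covered block contributes nothing, and a kept block contributes at most $\lambda^2v_k$. A cut has $v_k>0$ and contributes
$$\log\frac{1-e^{-\lambda_l^2v_k}}{1-e^{-\lambda^2v_k}}\le\log\frac{\lambda_l^2}{\lambda^2}\le2l,$$
because $(1-e^{-z})/z$ is decreasing. With (7) and $q_j\le t$, this gives
$$\Gamma_l\le\lambda^2\big(v(\mathcal B)+V_0\big)+\kappa(1+2l)\quad(l<J),\qquad \Gamma_J\le2n\log(t+2). \tag{8}$$

*Step 4: summing the scales.* For laws $\nu\ll\pi$, Jensen's inequality gives $\mathbb E_\nu g\le D(\nu\|\pi)+\log\mathbb E_\pi e^g$. Applied to the levels $l-1$ and $l$, together with (6), it yields
$$\mathbb E_\nu g_l\le\Gamma_l+\Gamma_{l-1}+l+1+\log(1/\delta).$$
Divide by $\lambda_l$ and sum over $l$. The terms $X(E_l)-X(E_{l-1})$ telescope, so
$$X(\mathcal B)\le\sum_{l=0}^J\lambda_l\,\mathbb E_\nu v(E_l\triangle E_{l-1})+\sum_{l=0}^J\frac{\Gamma_l+\Gamma_{l-1}}{\lambda_l}+\frac{4+2\log(1/\delta)}{\lambda}.$$

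By (7), the expectation in the first sum is at most $v(\mathcal B)+\kappa/\lambda^2+V_0$ for $l=0$, and at most $5\kappa/\lambda_l^2+2V_0$ for $l\ge1$. Since $\sum_l\lambda_l\le1/C_0$, the first sum is at most
$$\lambda v(\mathcal B)+6\kappa/\lambda+2V_0/C_0.$$
The second sum equals $\frac32\sum_{l<J}\Gamma_l/\lambda_l+\Gamma_J/\lambda_J$. By (8), the identity $\sum_{l\ge0}(1+2l)2^{-l}=6$ and the bound $\lambda_J>1/(4C_0)$, it is at most
$$3\lambda\big(v(\mathcal B)+V_0\big)+9\kappa/\lambda+8nC_0\log(t+2).$$
To finish, note that $2V_0/C_0+3\lambda V_0\le\frac72V_0/C_0=21\kappa n^3C_0$ and $15\kappa+4\le19\kappa$. $\square$

## 5 Convergence of Non-Bayesian Learning

We first give a bound that holds on every network and for signals of any strength.

**Theorem 2.** Let $0<\eta<1$. For every scheduler, with probability at least $1-\delta$, all events $(i,t)$ and all $\theta\ne\theta^*$ satisfy
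$$\log\frac{\mu_t^i(\theta)}{\mu_t^i(\theta^*)}\le-(1-\eta)\,C_1(\theta^*,\theta)\,(t-4n^3)^++\frac{4(2+C_0)}{\eta}\Big(19\kappa+2\log\frac m\delta\Big)+\beta_t.$$
In particular, every non-faulty agent has $\limsup_t\frac1t\log\mu_t^i(\theta)\le-C_1(\theta^*,\theta)$ almost surely.

*Proof.* Let $\mathcal B$ be the view at $(i,t)$. The left side equals $X(\mathcal B)-d(\mathcal B)$. For each $\theta$, apply Theorem 1 with failure probability $\delta/m$ and $\lambda=\eta/(4(2+C_0))$. By (5), $4\lambda v(\mathcal B)\le\eta\,d(\mathcal B)$. By Proposition 1(c), $d(\mathcal B)\ge(t-2nL)^+C_1(\theta^*,\theta)$. This proves the bound. For the last claim, divide by $t$, let $t\to\infty$, and then let $\eta,\delta\to0$. $\square$

**Corollary 1.** For weak signals there is $T=O((\kappa+\log(m/\delta))/C_1)$ with the following property. For every scheduler, with probability at least $1-\delta$, we have $\mu_t^i(\theta^*)\ge1-\delta$ at all events $(i,t)$ with $t\ge T$. In particular, choosing the most believed hypothesis at iteration $T$ is a $\delta$-correct test.

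*Proof.* Take $\eta=1/2$. By (1) and (2), $C_0\le1$, $n^3C_1\le1$ and $\kappa n^3C_0\le\kappa$. Also,
$$\log(t+2)\le (t+2)C_1/32+\log(32/C_1),$$
so (1) gives $8nC_0\log(t+2)\le C_1t/4+O(1)$. The bound of Theorem 2 is therefore at most $-C_1t/4+O(\kappa+\log(m/\delta))$. For a suitable $T$ of the stated order, this is at most $\log(\delta/m)$ whenever $t\ge T$. $\square$

Under Condition 1, all beliefs stay close to a single likelihood ratio process. This allows the agents to run Wald's sequential test with almost no loss.

**Theorem 3.** Suppose that $m=2$, Condition 1 holds, and $\beta=10n^3C_0\le1$. Let each agent decide for the more believed hypothesis at the first end of a phase where its absolute log belief ratio is at least
$$A=\log\frac{1-\delta}{\delta}+4\beta.$$
This test is $\delta$-correct. For either true hypothesis $\theta^*$ and every scheduler,
$$\mathbb E\tau\le\big(1+O(n^3C_0)\big)\frac{w(\delta)}{C_1(\theta^*,\theta)}.$$

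*Proof.* Put $M_k=Y([1,k])$ and $\rho=LC_0$. Then $|Y_k|\le\rho$ and $\beta=5n\rho$. Both $e^{-M_k}$ and $M_k-d([1,k])$ are martingales.

*Step 1: all agents track $M$.* Let $\mathcal A_p$ be the set of all blocks of phase at most $p$ in the execution. Let $k_p\ge0$ be the largest integer with $[1,k_p]\subseteq\mathcal A_p$.

Take $e=(i,pL)$ with $p\ge1$. Clearly $\mathcal B(e)\subseteq\mathcal A_p$. If $x\in\mathcal A_p$, then $u_x\le pL-n$, and $Q_x$ shares an agent $a$ with the quorum that Lemma 1 provides for $e$. Thus $\alpha(x)\preceq(a,u_x)\preceq(a,pL-n)\preceq e$. Hence $\mathcal A_p\subseteq\mathcal B^+(e)$, and
$$|\mathcal A_p\setminus\mathcal B(e)|\le2n.$$

The block $x=k_p+1$ has phase greater than $p$. So every $y\in\mathcal A_p$ has $u_y\le(p-1)L\le u_x$. By (3) and (4),
$$|\mathcal A_p\setminus[1,k_p]|\le n. \tag{9}$$
It follows that the log belief ratio $Y(\mathcal B(e))$ in favor of $\theta^*$ is within $3n\rho$ of $M_{k_p}$.

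A phase has at most $n$ blocks, so (9) also gives $0\le k_p-k_{p-1}\le2n$. For $k\ge1$, let $p(k)$ be the first $p$ with $k_p\ge k$. At the end of phase $p(k)$, every agent's log belief ratio is then within $5n\rho=\beta$ of $M_k$.

*Step 2: duration.* Put $A_0=\log((1-\delta)/\delta)$ and $b=A+\beta=A_0+5\beta$. Let $\zeta$ be the first $k$ with $|M_k|\ge b$. For every $k$,
$$\mathbb E\,d([1,\zeta\wedge k])=\mathbb EM_{\zeta\wedge k}\le b+\rho.$$
Proposition 1(c) gives $\sum_kd_k=\infty$, so $\zeta$ is almost surely finite. Monotone and bounded convergence yield $\mathbb E\,d([1,\zeta])=\mathbb EM_\zeta$ and $\mathbb Ee^{-M_\zeta}=1$.

Let $p=p(\zeta)$. By Step 1, $\tau\le pL$. By (9), the set $[1,\zeta]$ contains all but $n$ blocks of $\mathcal A_{p-1}$. Apply Proposition 1(c) to a non-faulty agent at iteration $(p-1)L$. It shows that $[1,\zeta]$ contains the blocks of a quorum in at least $p-3n$ phases. Hence
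$$\mathbb E\tau\le L\,\mathbb E\,p(\zeta)\le\frac{\mathbb EM_\zeta}{C_1(\theta^*,\theta)}+6n^3. \tag{10}$$

To bound $\mathbb EM_\zeta$, let $\phi(z)=z+\frac b{\sinh b}(e^{-z}-1)$. Then $\mathbb EM_\zeta=\mathbb E\phi(M_\zeta)$ and $\phi(\pm b)=b\tanh(b/2)$. For $b\le|z|\le b+\rho$ we have $|\phi'(z)|\le e^\rho(2b+1)$. Since $\rho\le\beta\le1$,
$$\mathbb EM_\zeta\le b\tanh(b/2)+e\,(2b+1)\beta.$$
The derivative of $z\tanh(z/2)$ is at most $2$. Moreover, $A_0\tanh(A_0/2)=w(\delta)\ge A_0/3\ge(\log2)/3$. Thus $\mathbb EM_\zeta\le(1+O(\beta))\,w(\delta)$. By (2), $C_1(\theta^*,\theta)\le C_0$, so the term $6n^3$ in (10) is also $O(\beta)\,w(\delta)/C_1(\theta^*,\theta)$.

*Step 3: correctness.* Let $\zeta'\le\zeta$ be the first $k$ with $M_k\ge b$ or $M_k\le-(A-\beta)$. Suppose that $M_{\zeta'}\ge b$. By Step 1, all log belief ratios exceed $-A$ at the ends of the phases before $p(\zeta')$. At the end of phase $p(\zeta')$ they are at least $A$. So no agent decides wrongly.

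The error probability is therefore at most $\pi=\Pr(M_{\zeta'}<0)$. Optional stopping gives
$$1\ge\pi e^{A_0+3\beta}+(1-\pi)e^{-A_0-6\beta}.$$
The right side is strictly increasing in $\pi$. At $\pi=\delta$ it equals
$$(1-\delta)e^{3\beta}+\delta e^{-6\beta}\ge1+3\beta(1-3\delta)\ge1.$$
Hence $\pi\le\delta$. $\square$

## 6 Lower Bounds

In this section $m=2$. Write $\mathrm{kl}(a,b)$ for the divergence between Bernoulli laws with means $a$ and $b$, so that $w(\delta)=\mathrm{kl}(1-\delta,\delta)$.

We use Wald's information inequality in the form of [8, Lemma 1]. Suppose a procedure draws signals adaptively and stops almost surely under both hypotheses, having drawn $N_j$ signals of agent $j$. Then every event $\mathcal E$ determined at the stopping time satisfies
$$\sum_j\mathbb E_{\theta^*}[N_j]\,D_j(\theta^*,\theta)\ge\mathrm{kl}\big(\Pr\nolimits_{\theta^*}(\mathcal E),\Pr\nolimits_\theta(\mathcal E)\big). \tag{11}$$

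**Proposition 2.** Let $Q_1,\dots,Q_k$ be disjoint quorums, each with $\sum_{j\in Q_r}D_j(\theta^*,\theta)\le C$. There is a fixed crash-free schedule under which every $\delta$-correct iterative test has
$$\mathbb E_{\theta^*}\tau\ge w(\delta_k)/C,\qquad\text{where }\delta_k=1-(1-\delta)^{1/k}.$$
In particular, $k=1$ gives the lower bound $w(\delta)/C_1(\theta^*,\theta)$ on every network.

*Proof.* Run the iterations in lock step. Each member of $Q_r$ first receives the required number of messages from fixed in-neighbors in $Q_r$. Its other messages arrive after its update.

Pick one agent in each $Q_r$. Its decision is a sequential test on the signals of $Q_r$. Let its error probabilities be $a_r$ under $\theta^*$ and $b_r$ under $\theta$. By (11), $C\,\mathbb E_{\theta^*}\tau\ge\mathrm{kl}(1-a_r,b_r)$.

The $k$ decisions are independent, so $\prod_r(1-a_r)\ge1-\delta$. By the inequality of arithmetic and geometric means, the average of the $a_r$ is at most $\delta_k$. The same holds for the $b_r$. Now average over $r$ and use the joint convexity and monotonicity of $\mathrm{kl}$. $\square$

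So the constant in Theorem 3 is optimal. The case $k=2$ shows that Condition 1 cannot simply be dropped from that theorem. On the complete network with $n=2f$ and identically distributed signals, the constant is at least $w(\delta_2)>w(\delta)$.

The bound of Proposition 2 grows only logarithmically in $k$. An adaptive scheduler can force linear growth.

**Theorem 4.** Let $G$ be complete and put $q=n-f$, so that $\kappa=\lfloor n/q\rfloor$. Suppose that $\kappa\le q$, that all agents have the same likelihoods, and that $C_1\le1/2$. For every $\delta$-correct iterative test, there are a hypothesis and a crash-free scheduler with
$$\mathbb E\tau=\Omega\Big(\frac{\kappa+\log(1/\delta)}{C_1}\Big).$$

Every value of $\kappa$ arises, for example with $q=\kappa$ and $n=\kappa^2$. Weak signals satisfy $C_1\le1/2$ by (2).

*Proof.* Since $w(\delta)=\Omega(\log(1/\delta))$, Proposition 2 supplies the second term and settles the case $\kappa<16$. Assume $\kappa\ge16$, and put
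$$S=\lfloor\kappa/16\rfloor,\qquad T_0=\lfloor1/(2C_1)\rfloor,\qquad T=ST_0\ge\frac{\kappa}{128C_1}.$$

The scheduler uses rejection sampling, as an adversary does in the subtractive contamination model of robust testing (see [18]). Consider a string $z$ of fresh signals whose law is $P$ under the true hypothesis and $P'$ under the other. A *trial* accepts $z$ with probability $\min\{1,P'(z)/P(z)\}$. Under both hypotheses, the probability of drawing and accepting $z$ is $\min\{P(z),P'(z)\}$.

If $z$ has at most $qT_0$ signals, one of the two divergences between $P$ and $P'$ is at most $T_0C_1\le1/2$. By Pinsker's inequality, the trial then accepts with probability at least $1/2$.

An agent needs $q-1$ messages per iteration. In stage $s=1,\dots,S$, the scheduler builds a group of $q$ agents that have completed iteration $sT_0$. It proceeds as follows, and withholds all other messages.

1. Take the unused agent with the smallest identifier. Let it perform iterations $1,\dots,(s-1)T_0$ on the messages of the first $q-1$ members of the group of stage $s-1$. Apply a trial to its signals. Repeat until $q$ agents are accepted. For $s=1$ the strings are empty, and every agent is accepted.
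2. Let these $q$ agents perform the next $T_0$ iterations among themselves. Apply one trial to their $qT_0$ new signals. If it accepts, they form the group of stage $s$. Otherwise abandon them and return to step 1.

After stage $S$, or when the agents run out, the scheduler releases all messages and continues fairly.

Since $S\le q$, every trial accepts with probability at least $1/2$. With an unlimited supply, the expected number of agents used would be at most $4qS\le n/4$. By Markov's inequality, all stages are completed with probability at least $3/4$.

Consider the record that lists the outcome of each trial and each accepted string. It has the same law under both hypotheses, and it determines whether all stages are completed. If they are, let $i$ be the first member of the last group. The first $T$ iterations of $i$ are determined by the record and the private coins, and the coins are independent of the record.

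For each $\theta$, the event that all stages are completed and $i$ decides $\theta$ by iteration $T$ thus has the same probability under both hypotheses. Under one of them this decision is wrong, so the probability is at most $\delta$. Hence $\Pr(\tau>T)\ge3/4-2\delta\ge1/12$, and $\mathbb E\tau\ge T/12$. $\square$

## 7 Arbitrary Asynchronous Algorithms

We now drop the iterative pattern. Agents know $G$, may relay and wait as they wish, and may draw a fresh signal in any step. The cost $N$ of a test is the largest number of signals that an agent draws up to its decision or crash.

Let $\mathcal S$ be the family of source components of the graphs $G-F$ with $|F|\le f$. Define $\tilde\kappa$ and $\tilde C_1$ like $\kappa$ and $C_1$, with $\mathcal S$ in place of the quorums, and assume $\tilde C_1>0$ instead of $C_1>0$. For $i\notin F$, let $\mathrm{reach}_i(F)$ be the set of agents with a path to $i$ in $G-F$.

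Each reach set contains a member of $\mathcal S$, and each member of $\mathcal S$ is a reach set of each of its agents. So $\tilde\kappa=1$ exactly when any two reach sets intersect. This is the necessary and sufficient condition for asynchronous crash-tolerant approximate consensus [17], in the formulation of [13].

**Theorem 5.** Theorem 2 and Corollary 1 hold for an asynchronous algorithm that draws one signal per iteration, with $\tilde\kappa$ and $\tilde C_1$ in place of $\kappa$ and $C_1$, also in (1). Suppose further that $m=2$, $\tilde\kappa=1$ and $10n^3C_0\le1$. Then, for either $\theta^*$,
$$\frac{w(\delta)}{\tilde C_1(\theta^*,\theta)}\le\inf_{\text{tests}}\ \sup_{\text{schedulers}}\mathbb E_{\theta^*}N\le\big(1+O(n^3C_0)\big)\frac{w(\delta)}{\tilde C_1(\theta^*,\theta)},$$
where the infimum is over all $\delta$-correct asynchronous tests. One test attains the upper bound under both hypotheses.

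*Proof.* Run the rule of Section 2, but flood every message. In iteration $t$, agent $i$ waits until it holds the tag-$t$ messages of all of $\mathrm{reach}_i(F)$, for some $F\not\ni i$ with $|F|\le f$. It uses exactly those messages, so $H_i[t]=\mathrm{reach}_i(F)$. By induction on $t$, the wait ends at every non-faulty agent, because $F$ can be the set of agents that crash.

Now call a nonempty set a quorum if it contains a reach set of each of its members. Sections 3–5 and Appendix A use Definition 1 only through Lemma 1, whose proof remains valid. Every new quorum contains a member of $\mathcal S$, and every member of $\mathcal S$ is a new quorum. So the parameters become $\tilde\kappa$ and $\tilde C_1$, and all the upper bounds follow.

For the lower bound, take a source component $Q$ of some $G-F$ that attains $\tilde C_1(\theta^*,\theta)$. Crash $F$ at the outset, and run the other agents in lock step with unit delays. Nothing reaches $Q$ from outside. Stop at the first decision in $Q$. By then each $j\in Q$ has drawn $N_j\le N$ signals. Applying (11) to the event that this decision is $\theta^*$ gives $\tilde C_1(\theta^*,\theta)\,\mathbb E_{\theta^*}N\ge w(\delta)$. $\square$

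**Remark 1.** The term $\kappa$ is tight in the worst case over networks with a given $\kappa$, and we do not claim that it is needed on each of them. Theorem 4 concerns iterative algorithms only. The exact constant is proved only for two hypotheses. We have not optimized the power of $n$ in (1).

# Appendices

## A Proof of Lemma 2

Count iterations from the beginning of the phase, so that they are numbered $1,\dots,L$. Let $\mathcal K_s^j$ and $c_s^j$ be the values at agent $j$ after iteration $s$, with the reset values at $s=0$. Then
$$\mathcal K_s^j=\{a:(a,0)\preceq(j,s)\},$$
so these sets grow along $\preceq$.

For $r\ge1$, we have $c_s^j\ge r$ exactly when every $a\in H_j[s]$ has $\mathcal K_{s-1}^a=\mathcal K_s^j$ and $c_{s-1}^a\ge r-1$. Induction on $r$ gives the following description of the counter.

$(*)$ We have $c_s^j\ge r$ if and only if $s\ge r$ and $\mathcal K_{s'}^a=\mathcal K_s^j$ for all events $(a,s')\preceq(j,s)$ with $s'\ge s-r$.

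(a) Suppose $c_s^j\ge n$, so that $s\ge n$. Lemma 1 gives a quorum $Q$ with $(a,s-n)\preceq(j,s)$ for all $a\in Q$. By $(*)$, $\mathcal K_{s-n}^a=\mathcal K_s^j$, and this set contains $j$. Hence $(j,0)\preceq(a,s-n)\preceq(j,L)$ for all $a\in Q$.

(b) The function $k(s)=\min_{a\in W}|\mathcal K_s^a|$ is nondecreasing and takes values in $\{1,\dots,n\}$. Among the $n+1$ times $0,2n,\dots,2n^2$, there are therefore consecutive ones with $k(s)=k(s+2n)$. Choose $i\in W$ with $|\mathcal K^i_{s+2n}|=k(s)$.

Consider an event $(a,s')\preceq(i,s+2n)$ with $s'\ge s$. Then $a\in W$, so $\mathcal K_{s'}^a$ has at least $k(s)$ elements. It is contained in $\mathcal K_{s+2n}^i$, and hence equals that set.

By Lemma 1, there is a quorum $Q$ with $(j,s+n)\preceq(i,s+2n)$ for all $j\in Q$. This quorum lies in $W$. By $(*)$, each $j\in Q$ has $c_{s+n}^j\ge n$. $\square$

## B Flooding and Bayes' Rule Lose a Factor of Order $n$

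Take the complete network with $n=3f$, which satisfies Condition 1. Signals are $\pm1$, with mean $\varepsilon\le1/2$ under $\theta^*$ and mean $-\varepsilon$ under $\theta$. Thus $C_1=\Theta(n\varepsilon^2)$. Suppose every message carries all signals known to its sender, and each agent applies Bayes' rule to all signals it knows. An agent then favors $\theta$ when the sum of these signals is negative.

Fix $t$, a set $Q$ of $2f$ agents, and $i\in Q$. Let $Z_j(t)$ be the sum of the first $t$ signals of $j$. In iterations $1,\dots,t$, every agent receives only from $Q$. In iteration $t+1$, agent $i$ receives from all $j\notin Q$ with $Z_j(t)<0$, and its remaining messages come from $Q$. The sum known to $i$ is then at most
$$Z=\sum_{j\in Q}Z_j(t-1)+(2f+1)+\sum_{j\notin Q}\min\{Z_j(t),0\}.$$

Comparing second and fourth moments gives $\mathbb E|Z_j(t)-t\varepsilon|\ge2c\sqrt t$ for an absolute constant $c>0$. Hence $\mathbb E\min\{Z_j(t),0\}\le t\varepsilon-c\sqrt t$, and
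$$\mathbb EZ\le3f(t\varepsilon+1)-cf\sqrt t,\qquad\operatorname{Var}Z\le3ft.$$
If $(12/c)^2\le t\le(c/12)^2/\varepsilon^2$, then $\mathbb EZ\le-cf\sqrt t/2$. By Chebyshev's inequality, $i$ favors the false hypothesis with probability $1-O(1/n)$. For small $\varepsilon$, this range extends to $t=\Omega(n/C_1)$.
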